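\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE All polynomial graph classes for the approximate Discretizable
Molecular Distance Geometry Problem, assuming non-uniform ETH\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Discretizable Molecular Distance Geometry Problem models the
reconstruction of a protein backbone from inter-atomic distances. Its
known polynomial cases are sufficient conditions on the graph, and they
rely on exact, generic data. We consider arbitrary $b$-bit data in a
fixed dimension $K\ge2$, and ask for a backbone whose largest error on
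the pruning distances is within $2^{-b}$ of the optimum. Assuming a
non-uniform form of the Exponential Time Hypothesis (ETH), we determine
all graph classes on which this problem is polynomial. For
$b=O(\log n)$, they are the classes whose treewidth is bounded after
each block of $\lceil\log n\rceil$ consecutive atoms is contracted.
Under the same hypothesis, for every single graph and every
$b\ge c_0\log n$, we determine the exponent of the worst-case circuit
complexity up to polylogarithmic factors in $n$. The algorithms are
unconditional.
\end{abstract}

\section{Introduction}
\label{s:intro}
Fix a dimension $K\ge2$. A {\it backbone graph} is a graph $G=([n],E)$,
$n>K$, which contains the set $E_D=\{\{u,v\}\mid 1\le v-u\le K\}$ of
{\it discretization edges}. The edges in $E_P=E\smallsetminus E_D$ are
the {\it pruning edges}. This paper is about the following problem.
\begin{quote}
{\sc Approximate Discretizable Molecular Distance Geometry Problem}
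(ADMDGP). The input is a backbone graph $G$, an integer $b\ge\log n$,
and distances $d:E\to\R_+$ such that:
\begin{enumerate}
\item every $d_{uv}^2$ is a positive integer below $2^b$
({\sc Precision});
\item any $K+1$ consecutive vertices can be embedded in $\R^K$ with the
given distances, and any $K$ consecutive vertices are then affinely
independent ({\sc Simplex Inequalities}).
\end{enumerate}
A {\it branch} is a map $x:[n]\to\R^K$ with $\|x_u-x_v\|=d_{uv}$ for all
$\{u,v\}\in E_D$. Find a branch whose error
\[
 \err(x)=\max_{\{u,v\}\in E_P}\big|\,\|x_u-x_v\|-d_{uv}\big|
\]
exceeds the minimum over all branches by at most $2^{-b}$.
\end{quote}
Each $x_v$ with $v>K$ has at most two positions once its $K$
predecessors are placed, one on each side of the hyperplane they span.
Up to congruence, a branch is therefore given by its {\it chirality}
$\chi\in\{-1,1\}^{n-K}$, and this is the required output. Rational data
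are covered by rescaling. Logarithms are binary, and all constants may
depend on $K$.

Deciding whether the minimum error is zero is the Discretizable
Molecular Distance Geometry Problem (DMDGP) \cite{dmdgp}. Like the
general distance geometry problem \cite{saxe}, it is {\bf NP}-hard. It
is usually solved by Branch-and-Prune (BP) \cite{bp}, a search of the
binary tree of chiralities. Liberti, Lavor, Masson and Mucherino
\cite{source} asked which sets of pruning edges make the problem
polynomial. They gave three sufficient conditions, under which the BP
tree is narrow with probability 1.

Later work reduced the search by checking the pruning edges in a
better order \cite{durr,sbbu}, and an optimal order can now be computed
in polynomial time \cite{ordering}. In a different direction, Fomin et
al.~\cite{fomin} give parameterized algorithms for completing exact
distance matrices. The analyses of BP and its successors concern
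particular algorithms, and use the fact that an exact generic distance
determines all relative orientations between its ends. Measured
distances are not exact. For this reason implementations prune with a
tolerance or with intervals \cite{ibp}, and solutions are judged by
measures such as the largest error \cite{errors}. We know of no earlier
necessary and sufficient condition on the graphs for polynomial
solvability, with or without errors.

We give such a condition for the ADMDGP. The {\it span} $s(G)$ is the
largest value of $|v-u|$ over $\{u,v\}\in E$. The {\it block graph} $G/b$
is obtained by contracting each of the blocks $\{1,\ldots,b\}$,
$\{b+1,\ldots,2b\},\ldots$ to a vertex (the last block may be shorter).
Writing $\tw$ for treewidth, let
\[
 w_b(G)=\min\big\{s(G),\ b\,(\tw(G/b)+1)\big\}.
\]
Our lower bounds apply to individual graphs, so they need a hypothesis
about individual input lengths. Throughout, {\it non-uniform ETH} means
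the following strengthening of the hypothesis in \cite{ipz}: there is
$\delta>0$ such that, for all sufficiently large $m$, 3-SAT on $m$
variables has no Boolean circuit of size $2^{\delta m}$. The results are
these, for suitable constants $c_0$ and $c$.
\begin{itemize}
\item The ADMDGP can be solved in time $2^{O(w_b(G))}(nb)^{O(1)}$ on a
Turing machine (Thm.~\ref{t:alg}).
\item Under non-uniform ETH, for {\it every} backbone graph $G$ and every
$b\ge c_0\log n$, a circuit solving all $b$-bit instances on $G$ has size
at least $2^{w_b(G)/\log^c n}\,n^{-c}$ (Thm.~\ref{t:exp}).
\item Under non-uniform ETH, an {\it arbitrary} class of backbone graphs
admits polynomial algorithms for $b=O(\log n)$ if and only if
$\tw(G/\lceil\log n\rceil)$ is bounded on it. It admits an algorithm
polynomial in $n$ and $b$ if and only if $s(G)=O(\log n)$ on it
(Thm.~\ref{t:class}).
\end{itemize}
These are statements about worst-case distances. They do not classify
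the instances with exact generic data.

The models for these theorems are those of Grohe \cite{grohe} and Marx
\cite{marx} on constraint satisfaction. There, each edge may carry an
arbitrary relation. Here an edge carries a single number, its length
depends on every choice made between its ends, and a reduction is not
allowed to delete it. We use the pruning edges only to identify
heights, and let long stretches of the backbone carry the constraints.
The main work is to show that these stretches can always be made the
edges of a minor of large treewidth, and that such a minor is hard even
though its edges only see differences of heights.

Sect.~\ref{s:alg} presents the algorithm. Sect.~\ref{s:compl} gives the
geometric part of the reduction and the lower bound for one long edge.
Sect.~\ref{s:width} treats block graphs of large treewidth, proves the
classification and applies it to molecular graphs.

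\section{The block algorithm}
\label{s:alg}
BP keeps apart all partial branches. At finite precision we can merge
those that put a block in nearly the same place. A block of $b$ vertices
has at most $2^b$ shapes and $2^{O(b)}$ distinguishable placements,
which explains the block length. Rounding followed by dynamic
programming on a tree decomposition is a familiar scheme, see
e.g.~\cite{bm}.

For $v\ge K$, use Cholesky factorization to fix a standard copy of the
vertices $v-K+1,\ldots,v$ in the last coordinate hyperplane, with $v$
at the origin. Given a branch $x$, let $\Phi_v$ be the unique proper
rigid motion taking this copy to $x_{v-K+1},\ldots,x_v$. Then
$x_v=\Phi_v(0)$ and $\Phi_v=\Phi_{v-1}\Psi_v$, where $\Psi_v$ depends
only on $\chi_v$ and on the distances among $v-K,\ldots,v$. The entries
of $\Psi_v$ result from $O(1)$ arithmetic operations and square roots.
They can therefore be approximated to $p$ bits in time polynomial in $b$
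and $p$.

\begin{thm}
\label{t:alg}
For fixed $K$, the ADMDGP can be solved deterministically in time
$2^{O(w_b(G))}(nb)^{O(1)}$.
\end{thm}
\begin{proof}
We give one algorithm for each term in $w_b(G)$, and run the two in
parallel.

For the first, use blocks of length $s(G)$, and let the state of a block
be the list of its signs $\chi_v$. A pruning edge $\{u,v\}$ lies within
two consecutive blocks, and its length is determined by
$\chi_{u+K},\ldots,\chi_v$. Evaluate all errors to within $2^{-b-1}$ and
minimize their maximum by dynamic programming along the path of blocks.
This takes time $2^{O(s(G))}(nb)^{O(1)}$.

For the second, use blocks of length $b$. We may assume $b\ge K$, since
otherwise the input has bounded size. Let $\rho=n2^b$ and
$\eta=2^{-b}/(30n)$. For rigid motions $S,S'$ put
$\|S-S'\|=\max_{\|z\|\le\rho}\|Sz-S'z\|$. By taking translations and
rotation angles from a grid, we obtain a set $\mathcal N$ of
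$(\rho/\eta)^{O(1)}=2^{O(b)}$ proper rigid motions which approximates,
to within $\eta$, every proper rigid motion $S$ with $\|S(0)\|\le\rho$.

Let $r_1=K$ and $r_j=(j-1)b$ for $j>1$. A state of block $j$ consists of
its signs and a motion $S_j\in\mathcal N$, which stands for
$\Phi_{r_j}$. The signs determine
$\Psi^{(j)}=\Phi_{r_j}^{-1}\Phi_{r_{j+1}}$, and also
$\Phi_{r_j}^{-1}x_v$ for $v$ in the block. A state thus gives an
estimated position $\tilde x_v=S_j\Phi_{r_j}^{-1}x_v$ for each vertex of
the block. States of consecutive blocks are {\it compatible} if they
pass a fixed numerical test, which accepts when
$\|S_j\Psi^{(j)}-S_{j+1}\|\le4\eta$ and rejects when this quantity
exceeds $5\eta$.

Every chirality occurs in a compatible sequence. Indeed, take its branch
with $\Phi_K$ the identity, and round each $\Phi_{r_j}$ to some
$S_j\in\mathcal N$. The affine map $S_j-\Phi_{r_j}$ has norm at most
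$\eta$ on the ball of radius $\rho$, hence at most $3\eta$ on the ball
of radius $2\rho$. Since $\Psi^{(j)}$ maps the first ball into the
second, $\|S_j\Psi^{(j)}-S_{j+1}\|\le3\eta+\eta$.

Conversely, given a compatible sequence, let $x$ be the branch with its
chirality and with $\Phi_K=S_1$. For $v$ in block $j$ and $i\le j$, let
$z_i=\Phi_{r_i}^{-1}x_v$. Then $\|z_i\|\le\rho$ and
$z_i=\Psi^{(i)}z_{i+1}$, so
\[
 \|x_v-\tilde x_v\|=\|S_1z_1-S_jz_j\|
 \le\sum_{i<j}\|S_i\Psi^{(i)}z_{i+1}-S_{i+1}z_{i+1}\|\le5n\eta .
\]
The error of $\tilde x$, evaluated to within $\eta$, therefore differs
from $\err(x)$ by at most $11n\eta$. A compatible sequence minimizing it
gives a branch within $22n\eta<2^{-b}$ of the optimum.

Each compatibility condition and each edge error involves one vertex or
two adjacent vertices of $G/b$. With $k=\tw(G/b)$, a tree decomposition
of width at most $2k+1$ can be found in time $2^{O(k)}n$
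\cite{korhonen}. Dynamic programming on it, with $2^{O(b)}$ states per
block, finds the minimum in time $2^{O(b(k+1))}$.
\end{proof}

The proof is unchanged if each pruning edge carries an interval and its
error is the distance from that interval. Single values are special
intervals, so all our theorems also hold for interval pruning
distances.

\section{Complexity}
\label{s:compl}
Let $C(G,b)$ be the least size of a Boolean circuit which, given the
squared distances of any $b$-bit instance on $G$, outputs a correct
answer to the ADMDGP. From now on $c_0\ge60K$ is a sufficiently large
integer constant.

A {\it balanced system} is a list of equations of the form
$\pm z\pm z'\pm z''\pm z'''=0$ in unknowns ranging over $\{-1,1\}$.
Balanced systems express 1-in-3-SAT: encode truth by $1$, and add one
common new unknown to the sum of the three literals of each clause. By
symmetry that unknown may be taken to be $1$. There is a linear-size
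reduction from 3-SAT to 1-in-3-SAT \cite{schaefer}. By the
sparsification lemma \cite{ipz}, non-uniform ETH therefore implies:
\begin{equation}
\label{e:eth}
\text{deciding balanced systems of at most $M$ equations needs circuits
of size $2^{\Omega(M)}$.}
\end{equation}

We reduce balanced systems to the ADMDGP through a one-dimensional
problem. Call the passage from $i-1$ to $i$ {\it step} $i$. A
{\it folding problem} on $G$ consists of a set $F\subseteq E_P$ and
integer weights $a_i\ge0$ on the steps, with $a_i=0$ unless $K$ divides
$i$. A choice of signs $\sigma_i\in\{-1,1\}$ gives each vertex the
{\it height} $y_v=\sum_{2\le i\le v}\sigma_ia_i$. It is a solution if
$y_u=y_v$ for all $\{u,v\}\in F$.

The next lemma uses the orthogonal staircase of \cite{dmdgp,source}. We
stretch it in all directions but one, so that heights affect the pruning
distances only to second order. An upper bound on a distance then forces
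two heights to be equal, while the edges outside $F$ do not interfere.

\begin{lem}
\label{l:stairs}
Consider a folding problem on $G$, an integer $A\ge\max\{1,\sum_ia_i\}$
and $b\ge6\log A+30\log n$. One can construct a $b$-bit instance on $G$
such that, if the folding problem is solvable, every correct answer to
the instance yields a solution. Both computations take time polynomial
in $n$ and $\log A$.
\end{lem}
\begin{proof}
Put $U=5n^2A$, $L=U^3$ and $\tau=U^2/L$. Give step $i$ the length
\[
 \ell_i=\begin{cases}
 L&\text{if }K\nmid i,\\
 4n^2a_i&\text{if }K\mid i\text{ and }a_i>0,\\
 1&\text{if }K\mid i\text{ and }a_i=0,
 \end{cases}
\]
and let $d_{uv}^2=\sum_{u<i\le v}\ell_i^2$ on $E_D$. These distances say
that any $K$ consecutive steps are orthogonal. Hence steps $i$ and $i+K$
are parallel, and the branches are, up to congruence, exactly the
staircases
\[
 x_i-x_{i-1}=\sigma_i\ell_i\,e_{i\bmod K},\qquad\sigma_i\in\{-1,1\},
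\]
where $e_0,\ldots,e_{K-1}$ is an orthonormal basis. Signs $\sigma$
corresponding to a given chirality are computed one step at a time.

Let $\{u,v\}\in E_P$, $u<v$. Let $n_j\ge1$ be the number of steps
$i\equiv j\pmod K$ with $u<i\le v$, and put
$D=L(n_1^2+\cdots+n_{K-1}^2)^{1/2}$. As $K\ge2$, we have $L\le D<nL$.
The $e_0$-coordinate of $x_v-x_u$ is
\[
 t=4n^2(y_v-y_u)+\theta,\qquad |\theta|\le n,\qquad |t|\le U .
\]
Call the edge {\it straight} in $x$ if, for each $j\ne0$, the $n_j$
steps in direction $e_j$ between its ends have the same sign. A straight
edge has squared length $D^2+t^2$, so
\begin{equation}
\label{e:straight}
 D+\frac{t^2}{3nL}\le\|x_u-x_v\|\le D+\frac{t^2}{2L}.
\end{equation}
Any other edge has squared length at most $D^2-L^2+U^2\le D^2-L^2/2$, so
\begin{equation}
\label{e:bent}
 \|x_u-x_v\|\le D-\frac{L}{4n}.
\end{equation}

Set $d_{uv}^2=D^2$ on $E_P\smallsetminus F$ and
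$d_{uv}^2=\lceil(D-\tau)^2\rceil$ on $F$. On $F$ this gives
$D-\tau\le d_{uv}\le D-\tau+1/L$. All squared distances are positive
integers below $n^2L^2=5^6n^{14}A^6\le2^b$, and $2^{-b}\le1/L$.

Suppose the folding problem has a solution. Changing the signs of the
steps of weight zero to $1$ makes every pruning edge straight. By
\eqref{e:straight}, the error is then at most $\tau$ outside $F$ and at
most $\tau+n^2/(2L)$ on $F$. So every correct answer has error at most
$\tau+n^2/L$.

Consider an edge $\{u,v\}\in F$ in such an answer. It is straight, since
otherwise its error is at least $L/(4n)-\tau>\tau+n^2/L$ by
\eqref{e:bent}. If $y_u\ne y_v$, then $|t|\ge3n^2$, and by
\eqref{e:straight} its error is at least $\tau+(3n^3-1)/L$, which is
again too large. Thus $y_u=y_v$.
\end{proof}

The error of each chirality is continuous in $d$ near these instances,
and the last comparisons in the proof are strict. The hardness obtained
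in this way therefore survives sufficiently small perturbations of all
the distances.

\begin{prop}
\label{p:span}
Assume non-uniform ETH. For every backbone graph $G$ and every
$b\ge c_0\log n$,
\[
 \log C(G,b)\ge\Omega(\min\{s(G),b\})-O(\log n).
\]
\end{prop}
\begin{proof}
We may assume $E_P\ne\emptyset$. Let $F$ consist of one edge of span
$s=s(G)$, and let $M=\lfloor\min\{s/(4K),b/30\}\rfloor$. Given a balanced
system of at most $M$ equations, multiply the $j$-th equation by
$5^{j-1}$ and add. The resulting equation is equivalent to the system,
because each original left-hand side is an integer in $[-4,4]$. It has
at most $4M$ unknowns, and the absolute values of its coefficients sum
to at most $A=5^M$.

Use these absolute values as weights on multiples of $K$ between the
ends of the edge, and give all other steps weight zero. The folding
problem is solvable exactly when the system is. Since
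$6\log A+30\log n\le b$, we can apply Lemma~\ref{l:stairs} and check
whether the signs it returns are a solution. This decides the system by
a circuit of size $C(G,b)+n^{O(1)}$. Now use \eqref{e:eth}.
\end{proof}

\section{Block graphs with large width}
\label{s:width}
Let $\delta(X)$ be the set of edges leaving a vertex set $X$. A set $T$
of vertices is {\it $\alpha$-well-linked} if
$|\delta(X)|\ge\alpha\min\{|T\cap X|,|T\smallsetminus X|\}$ for all $X$.
We use four known facts.
\begin{enumerate}
\item[(F1)] Every graph of treewidth $k$ has a $1$-well-linked set of
size $\Omega(k)$. A graph of bounded degree with an $\alpha$-well-linked
set $T$, $\alpha\le1$, has $\tw+1=\Omega(\alpha|T|)$ \cite{reed,cc}.
\item[(F2)] For each $m$, every graph of sufficiently large treewidth
has an $m\times m$ grid minor \cite{rs}.
\item[(F3)] For $k$ above an absolute constant, every graph of treewidth
at least $k$ contains a subdivision of a 3-connected cubic graph with
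$O(k^4)$ vertices and treewidth at least $k/(\log k)^{O(1)}$.
\item[(F4)] Suppose a list of vertex pairs in an $N$-vertex graph is such
that every $X$ separates at most $\lambda|\delta(X)|$ pairs, where
$\lambda\ge1$. Then one can join all the pairs by paths, in polynomial
time, with $O(\lambda\log N)$ paths through each edge.
\end{enumerate}
Fact (F3) is Thm.~1.1 of Chekuri and Chuzhoy \cite{cc}, which is stated
with ``maximum degree 3'' in place of ``3-connected cubic''. To pass to
our form, split repeatedly along separations of order at most two. This
shows that a graph of treewidth at least 3 has a 3-connected topological
minor of the same treewidth, and topological minors do not increase
degrees. Fact (F4) is the multicommodity flow-cut theorem \cite{llr}
followed by derandomized rounding \cite{raghavan}.

\subsection{The gap graph}
We first reserve, in each block, a stretch of the backbone on which to
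put weights. Let $b\ge20K$ and let $Q$ be a subgraph of $G/b$ of maximum
degree at most 3. For each edge of $Q$ between non-consecutive blocks,
select one pruning edge of $G$ representing it.

A block contains at most three ends of selected edges. So each block
other than the last contains an interval $[p_j,p_j']$ free of such ends
with $p_j'-p_j\ge(b-7)/4\ge b/5$. The steps $p_j+1,\ldots,p_j'$ form the
$j$-th {\it gap}. At least $b/(10K)$ of them are multiples of $K$. The
vertex intervals $[1,p_1],[p_1',p_2],\ldots$, the last of which ends at
$n$, are the {\it pieces}. Piece $j$ lies in the union of blocks $j-1$
and $j$.

The {\it gap graph} $H$ is the multigraph on the pieces with a {\it red}
edge for each gap and a {\it black} edge for each selected pruning edge.
The red edges form a Hamiltonian path, and each vertex meets at most six
black edges. Replacing piece $j$ by blocks $j-1$ and $j$ in every bag
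turns a tree decomposition of $H$ into one of a supergraph of $Q$. Here
the bags containing block $j$ form a subtree because pieces $j$ and
$j+1$ are adjacent. Hence
\begin{equation}
\label{e:gap}
 \tw(H)+1\ge(\tw(Q)+1)/2 .
\end{equation}

\subsection{Red minors}
A graph $J$ is a {\it red minor} of $H$ if there are disjoint connected
sets $X_u\subseteq V(H)$, $u\in V(J)$, such that a red edge joins $X_u$
to $X_v$ whenever $\{u,v\}\in E(J)$. We call the $X_u$ {\it clusters}.
Edges of both colours may be used to connect a cluster. A minor of a red
minor is a red minor.

Only red edges can carry weights in a folding problem, so we need red
minors of large treewidth. The first lemma adapts Karger's cut-sampling
argument \cite{karger}.

\begin{lem}
\label{l:sample}
Every gap graph $H$ has a red minor $J$ with
$\tw(J)+1=\Omega(\tw(H)/\log n)$.
\end{lem}
\begin{proof}
Each vertex meeting a black edge picks one of its black edges, uniformly
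and independently. The edges picked by both ends form a matching
$\mathcal M$. Any $h$ black edges include at least $h/11$ pairwise
disjoint ones, and these belong to $\mathcal M$ independently, each with
probability at least $1/36$. By the Chernoff bound, fewer than $h/800$
of the $h$ edges belong to $\mathcal M$ with probability at most
$e^{-h/3200}$.

Since the red edges form a Hamiltonian path, a nontrivial cut contains
$j\ge1$ red edges and is determined by them. For given $j$ there are
thus at most $n^j$ cuts. If such a cut has $h\ge10^4j\log n$ black edges,
the probability above is at most $n^{-3j}$. As $\sum_{j\ge1}n^{-2j}<1$,
some $\mathcal M$ retains a $1/800$ fraction of the black edges of all
these cuts. In every other cut, the red edges already form an
$\Omega(1/\log n)$ fraction.

Let $H'$ consist of the red path and $\mathcal M$. A $1$-well-linked set
of $H$ is $\Omega(1/\log n)$-well-linked in $H'$, so
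$\tw(H')+1=\Omega(\tw(H)/\log n)$ by (F1). Contracting $\mathcal M$ at
most halves $\tw+1$, and leaves only red edges.
\end{proof}

This says nothing when the treewidth grows more slowly than $\log n$.
For the classification we need a bound independent of $n$.

\begin{lem}
\label{l:grid}
For every $t\ge2$ there is $k$ such that every gap graph of treewidth at
least $k$ has the $t\times t$ grid or the complete graph on $t+1$
vertices as a red minor. In particular it has a red minor of treewidth
$t$.
\end{lem}
\begin{proof}
Let $p=10\binom{t+1}{2}+1$ and $m=2tp$. By (F2) we may assume that $H$
has a square grid minor of side $(2t-1)m$. We call the connected sets
representing its vertices {\it sites}. Since $H$ is connected, we may
enlarge the sites until they partition $V(H)$. Divide the grid into a
$(2t-1)\times(2t-1)$ array of {\it cells}, each an $m\times m$ grid of
sites.

{\it Case 1: in every cell some red edge joins two distinct sites.}
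Start with the $t^2$ cells whose two indices are odd as clusters.
Consider a cell lying between two horizontally or vertically consecutive
clusters. Choose sites $a,a'$ on opposite sides of it, one adjacent to
each cluster, and let $z,z'$ be distinct sites of the cell joined by a
red edge. The cell is a 2-connected grid, so it contains two disjoint
paths from $\{a,a'\}$ to $\{z,z'\}$. Add the sites of each path to the
cluster next to its starting site. The red edge now joins the two
clusters. Doing this in all such cells gives the $t\times t$ grid as a
red minor.

{\it Case 2: in some cell $\Gamma$ no red edge joins two distinct sites.}
Let $W$ be the union of the sites outside $\Gamma$. It induces a
connected subgraph of $H$. Number the rows of $\Gamma$ by consecutive
integers including $-2t,\ldots,2t+1$. The $p$ sites in row $0$ and
columns $2t,4t,\ldots,2tp$ are the {\it terminals}. The red path is
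spanning, so some red edge leaves each terminal, and its other end must
be in $W$. Choose one such edge per terminal and put a mark on its end
in $W$. A vertex receives at most two marks.

Root a spanning tree of $H[W]$. Its degrees are at most 8. As long as
two marks remain, remove the subtree of a lowest vertex whose subtree
has at least two marks. Each removed subtree has at most 10 marks, so we
get at least $\binom{t+1}{2}$ disjoint subtrees. Assign a different one
to each pair $\alpha<\beta$ in $\{0,\ldots,t\}$, and give the labels
$\alpha$ and $\beta$ to the terminals of two of its marks.

Terminals are at least $2t$ columns apart. Hence there is a function $g$
from the columns of $\Gamma$ to $\{-2t,\ldots,0\}$ which changes by at
most one between adjacent columns, and equals $-2\alpha$ in the column of
each terminal labelled $\alpha$. Let $Y_\alpha$ consist of the sites in
rows $g(c)+2\alpha$ and $g(c)+2\alpha+1$ of every column $c$. The bands
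$Y_0,\ldots,Y_t$ are disjoint and connected, and $Y_\alpha$ contains all
terminals labelled $\alpha$. For each $\alpha<\beta$, add the subtree of
that pair to $Y_\alpha$. One red edge attaches it to $Y_\alpha$ and
another joins it to $Y_\beta$. The enlarged bands are the clusters of a
complete red minor.
\end{proof}

\subsection{Height differences on a cubic graph}
We now encode a balanced system by prescribing the possible height
differences along the edges of a cubic graph. The unknowns are spread
over the graph by routing, as in Marx \cite{marx}. The additional
difficulty is that no edge can read an absolute height, so
inconsistencies at different vertices could cancel along every cycle.
Random multipliers rule this out. They can be short because the number
of independent cycle conditions affected is proportional to the number
of inconsistent vertices.

\begin{lem}
\label{l:cubic}
Let $J$ be a 3-connected cubic graph on $N$ vertices, with its edges
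oriented arbitrarily. Let $T$ be a $1$-well-linked set and $\lambda\ge1$
an integer. Put $q=c_1\lambda\lceil\log N\rceil$, where $c_1$ is a
suitable absolute integer constant. There is a randomized polynomial
algorithm which, given $J$, $T$ and a balanced system of at most
$\lambda|T|$ equations, assigns to each edge $e$ a linear form $g_e$. The
form has at most $q$ variables, which range over $\{-1,1\}$ and belong to
$e$ alone, and integer coefficients of absolute value at most $2^q$. The
equations
\begin{equation}
\label{e:tension}
 y_v-y_u=g_e\qquad\text{for all }e=(u,v)\in E(J),
\end{equation}
in these variables and in $y\in\R^{V(J)}$, have two properties.
\begin{enumerate}
\item If the balanced system is solvable, then \eqref{e:tension} has a
solution in which all $y_u$ are even integers with $|y_u|\le2^q$.
\item Otherwise \eqref{e:tension} is unsolvable with probability at
least $2/3$.
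\end{enumerate}
\end{lem}
\begin{proof}
{\it Routing.} Give each equation a {\it home} in $T$, with at most
$\lambda$ equations per home. For each unknown $z$, list the equations
containing it and pair the homes of consecutive ones. A vertex of $T$
occurs in at most $8\lambda$ pairs, so a set $X$ separates at most
$8\lambda|\delta(X)|$ pairs. Join the pairs by paths as in (F4).

The homes and paths of $z$ form a connected vertex set $V_z$. There is
an integer $\mu=O(\lambda\log N)$, with $\mu\ge\max\{\lambda,\log N\}$,
such that each vertex lies in at most $\mu$ of these sets. Give each edge
$e$ with an end in $V_z$ its own copy $z_e$ of $z$. An edge receives at
most $2\mu$ variables.

{\it Tests.} A {\it test} $i$ at a vertex $u$ assigns to each of the
three edges $e$ at $u$ a {\it reading} $f_{i,e}$, which is a linear form
in the variables of $e$. The test is passed if the three readings have
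the same value. We use two kinds of test.
\begin{itemize}
\item For each $z$ with $u\in V_z$, the readings are the three copies
$z_e$.
\item For each equation with home $u$, one edge at $u$ reads the
left-hand side in its own copies, and the other two edges read $0$.
\end{itemize}
There are at most $2\mu$ tests at a vertex. Since the sets $V_z$ are
connected, all tests can be passed simultaneously if and only if the
balanced system is solvable. Under any assignment of signs, at least two
of the three readings of a test agree.

Choose independent uniform multipliers $r_i\in\{1,\ldots,2^{54\mu}\}$,
and put
\[
 h_{u,e}=\sum_{i\text{ at }u}r_if_{i,e},\qquad
 g_e=2(h_{v,e}-h_{u,e})\quad\text{for }e=(u,v).
\]
All coefficients and values here are $2^{O(\mu)}$ in absolute value,
which determines $c_1$. If all tests are passed, $h_{u,e}$ does not
depend on $e$, and $y_u=2h_{u,e}$ solves \eqref{e:tension}. This proves
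the first property.

{\it Cancellation.} Let $\mathcal T\subseteq\R^{E(J)}$ be the space of
vectors $(y_v-y_u)_{(u,v)\in E(J)}$, and let $\mathbf 1_e$ be the unit
vectors. System \eqref{e:tension} says that $g\in\mathcal T$. A passed
test contributes an element of $\mathcal T$ to $g$. In a failed test
$i$, exactly one edge $e_i$ has a reading different from the other two.
Modulo $\mathcal T$, this test contributes
$r_i\gamma_i\mathbf 1_{e_i}$, where $\gamma_i\ne0$ depends only on the
readings.

Suppose the balanced system is unsolvable but \eqref{e:tension} has a
solution. The set $S$ of vertices with a failed test is then nonempty,
and
\begin{equation}
\label{e:cancel}
 \sum_{i\text{ failed at a vertex of }S}r_i\gamma_i\mathbf 1_{e_i}
 \in\mathcal T .
\end{equation}
Apart from the multipliers, this condition involves only $S$ and the at
most $6\mu|S|$ variables on the edges meeting $S$. Fix $S$ and values of
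these variables for which each vertex of $S$ has a failed test. We bound
the probability of \eqref{e:cancel}.

We use an observation of Jaeger \cite{jaeger}. Doubling the edges of $J$
gives a 6-edge-connected graph, which has three edge-disjoint spanning
trees by the theorem of Nash-Williams and Tutte. So $J$ has three
spanning trees such that no edge lies in all of them. The edges $e_i$ in
\eqref{e:cancel} cover $S$, so at least $|S|/2$ of them are distinct, and
at least $|S|/6$ distinct ones avoid the same spanning tree. Their unit
vectors are linearly independent modulo $\mathcal T$, because an element
of $\mathcal T$ vanishing on a spanning tree is zero.

Choose one failed test for each of these edges, and condition on the
multipliers of all other tests. At most one choice of the remaining
multipliers satisfies \eqref{e:cancel}. Its probability is thus at most
$2^{-54\mu|S|/6}=2^{-9\mu|S|}$. Summing over $S$ and the values of the
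variables, \eqref{e:tension} is solvable with probability at most
\[
 \sum_{j\ge1}N^j\,2^{6\mu j}\,2^{-9\mu j}\le\sum_{j\ge1}4^{-j}=\frac13 .
 \qedhere
\]
\end{proof}

\subsection{The exponent of a graph}
\begin{prop}
\label{p:minor}
Assume non-uniform ETH, and let $b\ge c_0\log n$. If a gap graph $H$
built from $G/b$ has a 3-connected cubic red minor $J$ on $N$ vertices,
then
\[
 \log C(G,b)\ge\Omega\Big(\frac{b\,\tw(J)}{\log N}\Big)-O(\log n).
\]
\end{prop}
\begin{proof}
Enlarge the clusters of $J$ until they partition $V(H)$, and fix a red
edge representing each edge of $J$. By (F1), fix a $1$-well-linked set
$T$ of size $\Omega(\tw(J))$ in $J$. Let $\lambda$ be the largest integer
for which the number $q$ of Lemma~\ref{l:cubic} satisfies
$q+2\le b/(10K)$. Since $N\le n$ and $c_0$ is large, $\lambda\ge1$ and
$\lambda=\Omega(b/\log N)$. Also $b\le n$, because there is more than
one block. These choices are built into the circuit constructed below.

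Given a balanced system of at most $M=\lambda|T|$ equations, apply
Lemma~\ref{l:cubic}, and define a folding problem as follows. The set
$F$ consists of the selected pruning edges whose black edge lies inside
a cluster. Nonzero weights go only on multiples of $K$ in the gaps
between different clusters.
\begin{itemize}
\item A gap representing an edge $e$ of $J$ gets the absolute values of
the coefficients of $g_e$. Their signed sums are exactly the values of
$g_e$. This set of values is symmetric about zero, so the direction of
the gap is immaterial.
\item Every other gap between different clusters gets the $q+2$ weights
$1,1,2,4,\ldots,2^q$. Their signed sums are all the even integers in
$[-2^{q+1},2^{q+1}]$.
\end{itemize}

In a solution of the folding problem, the height is constant on each
piece. It is then constant on each cluster, since inside a cluster the
red edges have weight zero and the black edges belong to $F$. The
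heights of the clusters solve \eqref{e:tension}. Conversely, take a
solution of \eqref{e:tension} as in the first property of
Lemma~\ref{l:cubic}. Each gap can realize the difference of the values
$y_u$ of the clusters at its ends. The heights of the pieces then equal
these values up to a common constant, and the folding problem is solved.

The weights sum to at most $A=n2^q$, and
$6\log A+30\log n=6q+36\log n\le b$. Apply Lemma~\ref{l:stairs}, and
accept if the signs returned solve the folding problem. This randomized
circuit has size $C(G,b)+n^{O(1)}$. It always accepts a solvable system,
and accepts an unsolvable one with probability at most $1/3$. Repeating
it $n^{O(1)}$ times and fixing the random bits, as in Adleman
\cite{adleman}, gives a deterministic circuit of size $n^{O(1)}C(G,b)$.
Now use \eqref{e:eth}.
\end{proof}

\begin{thm}
\label{t:exp}
Fix $K\ge2$ and assume non-uniform ETH. There is a constant $c$ such
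that, for every backbone graph $G$ and every $b\ge c_0\log n$,
\[
 2^{w_b(G)/\log^cn}\,n^{-c}\ \le\ C(G,b)\ \le\ 2^{c\,w_b(G)}(nb)^c .
\]
\end{thm}
\begin{proof}
The upper bound follows from Thm.~\ref{t:alg}. Let $k=\tw(G/b)$ and let
$c_2$ be a large constant. We have $w_b(G)\le(k+1)\min\{s(G),b\}$, so
Prop.~\ref{p:span} gives the lower bound when $k\le\log^{c_2}n$.

Otherwise, (F3) gives a subgraph $Q$ of $G/b$ of maximum degree 3 and
treewidth at least $k/\log^{O(1)}n$. Form its gap graph, take the red
minor of Lemma~\ref{l:sample}, and apply (F3) to that minor. This is
possible when $c_2$ is large enough. By \eqref{e:gap}, the result is a
3-connected cubic red minor of treewidth at least $k/\log^{O(1)}n$. Since
$w_b(G)\le b(k+1)$, Prop.~\ref{p:minor} gives the lower bound.
\end{proof}

The same lower bound holds for the exact DMDGP after deleting suitable
pruning edges of $G$. Indeed, in both reductions $F$ is independent of
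the balanced system. Keep only $E_D\cup F$, and in Lemma~\ref{l:stairs}
set $d_{uv}^2=D^2+m^2$ on $F$, where $m$ counts the steps of length $1$
between $u$ and $v$. A solution of the folding problem, with sign $1$ on
the steps of weight zero, then has error zero. Conversely, error zero
gives $t^2\equiv m^2\pmod{L^2}$. Hence $|t|=m\le n$ and $y_u=y_v$.

\subsection{Polynomial ADMDGP cases}
No closure or computability assumption is made on the class in the next
theorem.

\begin{thm}
\label{t:class}
Fix $K\ge2$, assume non-uniform ETH, and let $\mathcal C$ be any class of
backbone graphs. The following are equivalent:
\begin{enumerate}
\item[(a)] $\tw(G/\lceil\log n\rceil)$ is bounded on $\mathcal C$;
\item[(b)] the ADMDGP on $\mathcal C$ is solvable in time polynomial in
$n$ and $2^b$;
\item[(c)] for every constant $a$, the ADMDGP on $\mathcal C$ with
$b\le a\log n$ is solvable in polynomial time.
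\end{enumerate}
Moreover, the ADMDGP on $\mathcal C$ is solvable in time polynomial in
$n$ and $b$ if and only if $s(G)=O(\log n)$ on $\mathcal C$.
\end{thm}
\begin{proof}
Assume (a). Round $b$ up to a multiple $b'\le2b$ of
$\lceil\log n\rceil$. A correct answer at precision $b'$ is correct at
precision $b$, and $G/b'$ is a minor of $G/\lceil\log n\rceil$. So
Thm.~\ref{t:alg} gives (b), which implies (c).

Suppose (a) fails, and take $b=c_0\lceil\log n\rceil$. Since
\[
 \tw(G/\lceil\log n\rceil)+1\le c_0(\tw(G/b)+1),
\]
the treewidth of $G/b$ is unbounded on $\mathcal C$. By (F3) and
\eqref{e:gap}, so is the treewidth of suitable gap graphs. By
Lemma~\ref{l:grid}, for every large $t$ some $G\in\mathcal C$ has a gap
graph with a red minor of treewidth $t$. By (F3) this gap graph has a
3-connected cubic red minor with $O(t^4)$ vertices and treewidth at least
$t/(\log t)^{O(1)}$. Prop.~\ref{p:minor} gives
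\[
 \frac{\log C(G,b)}{\log n}\ge\frac{t}{(\log t)^{O(1)}}-O(1),
\]
with constants independent of $t$ and $G$. Under (c) the left-hand side
would be bounded on $\mathcal C$. So (c) fails.

If $s(G)=O(\log n)$, Thm.~\ref{t:alg} gives time polynomial in $n$ and
$b$. Conversely, such an algorithm gives $C(G,c_0n)=n^{O(1)}$ on
$\mathcal C$, and then $s(G)=O(\log n)$ by Prop.~\ref{p:span}.
\end{proof}

Condition (a) holds, for example, when only a bounded number of edges
have span above $\lceil\log n\rceil$. It also holds when there are no
pruning edges $\{u,v\},\{u',v'\}$ with $u<u'<v<v'$, because the block
graph is then outerplanar once $\lceil\log n\rceil\ge K$. Both classes
contain the graphs with the single pruning edge $\{1,n\}$, on which BP
can prune nothing before the last level.

The contraction in (a) cannot be omitted. If all pairs with
$v-u\le\log n$ are edges, then $\tw(G)=\Theta(\log n)$ and (a) holds. On
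the other hand, $O(t^2)$ pruning edges suffice to join $t^2$ blocks into
a grid. Letting $t$ grow slowly gives classes that violate (a) although
$\tw(G)$ grows as slowly as we please.

\subsection{Molecular graphs}
Both terms in the definition of $w_b$ are at least $\tw(G)$, and $G/b$ is
a minor of $G$. Therefore
\begin{equation}
\label{e:sandwich}
 \tw(G)\le w_b(G)\le b\,(\tw(G)+1).
\end{equation}

Consider first the simplest polynomial case of \cite[Sect.~4.4]{source},
in which every $v>K+1$ has exactly one pruning edge to a predecessor.
Let $n=r^2$ with $r>K+1$. Join $v$ to $v-r$ when $v>r$, and to $v-K-1$
when $K+1<v\le r$. With exact generic distances the BP tree has constant
width. But the graph contains an $r\times r$ grid. By Thm.~\ref{t:exp}
and \eqref{e:sandwich}, under non-uniform ETH the ADMDGP on it needs
circuits of size $2^{\sqrt n/\log^{O(1)}n}$ for large $n$, already at
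$b=c_0\lceil\log n\rceil$. So this polynomial case does not extend to
arbitrary inexact data.

Excluded volume does help. For a constant $R\ge3$, call a backbone graph
with $K=3$ {\it molecular} if its vertices can be placed in $\R^3$ at
mutual distances at least $1$, with all edges of length at most $R$. The
next corollary uses geometric separators in the way Xu and Berger
\cite{xu} did for side-chain packing.

\begin{cor}
For $b=O(\log n)$, the ADMDGP on molecular graphs is solvable in time
$2^{O(n^{2/3}\log n)}$. Under non-uniform ETH, at
$b=c_0\lceil\log n\rceil$ it is not solvable on these graphs in time
$2^{O(n^{2/3-\epsilon})}$ for any $\epsilon>0$.
\end{cor}
\begin{proof}
The balls of radius $R/2$ around the placed vertices cover each point a
bounded number of times, and the balls of adjacent vertices meet. By
\cite{mttv}, every $m$-vertex subgraph has a balanced separator of size
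$O(m^{2/3})$, so $\tw(G)=O(n^{2/3})$. Apply Thm.~\ref{t:alg} and
\eqref{e:sandwich}. The algorithm does not need the placement.

For the lower bound, order the points of $\{1,\ldots,r\}^3$ along a
Hamiltonian lattice path and join all pairs at distance at most $3$.
This backbone graph is molecular and contains the cubic grid, whose
treewidth is $\Omega(r^2)=\Omega(n^{2/3})$. Apply Thm.~\ref{t:exp} and
\eqref{e:sandwich}.
\end{proof}

The lower bound in the corollary restricts the graph only. The hard
distances are those of Lemma~\ref{l:stairs}, not those of the lattice
placement.

\section{Conclusion}
For worst-case distances in fixed dimension $K\ge2$, and under
non-uniform ETH, the treewidth of the block graph decides which graph
classes make the ADMDGP polynomial at logarithmic precision. The width
$w_b(G)$ gives the exponent for each graph up to polylogarithmic factors.
In particular, no property of the contact graph alone can guarantee fast
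reconstruction of lattice-like compact folds from arbitrary inexact data.
Such a guarantee has to use the distances as well. Our hard instances
have bonds of very different lengths, and we leave open whether the same
classification holds when bond lengths and angles are fixed at their
chemical values.

\end{document}
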